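\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\cov}[1]{\left\|#1\right\|_{\times}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}

\title{A Stable Mean for Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering persistence diagrams requires averaging them, but the Fr\'echet mean can jump under arbitrarily small changes to the data, and the stable alternatives in common use are not diagrams. In this paper we construct a weighted mean that is itself a diagram, is computable in polynomial time, and is $80$-Lipschitz from the $1$-Wasserstein distance to the bottleneck distance, jointly in the diagrams and their weights. The constant does not depend on the number of diagrams, the number of points, or where the points lie. We also prove that no other pair of Wasserstein distances admits such a theorem: for every other pair, no diagram-valued mean is even uniformly continuous. As applications, we give a fuzzy c-means iteration that is Lipschitz in its data, and a diagram-valued expectation for random diagrams that can be estimated at rate $n^{-1/2}$ with no uniqueness assumption. Finally, we show that every continuous substitute for the Fr\'echet mean of $N$-point diagrams loses a factor $\Omega(N)$ in the Fr\'echet function, and that for the median the optimal loss is $\Theta(N)$.
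\end{abstract}

\section{Introduction}

Persistence diagrams are useful in data analysis because they are stable: a small change to a filtration causes a small change to its diagram \citep{ceh}. This guarantee is lost as soon as diagrams are averaged. The standard average, the Fr\'echet mean, is neither unique nor continuous, even for two diagrams with two points each \citep{munch}. Every method built on it inherits the problem. A clear example is the fuzzy c-means algorithm of \citet{davies}, whose cluster centres are weighted Fr\'echet means. Two of their motivations were to remain in the space of diagrams and to learn in a continuous way. Soft memberships remove the discontinuity from the assignment step, but it remains in the centre step.

This raises a basic question. Is there any way to average diagrams that returns a diagram and has a stability theorem of its own? Diagrams of real data contain many points, and their number is not stable under noise. A satisfactory theorem should therefore have a constant that is independent of this number.

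We answer the question for every choice of Wasserstein distance on the input and on the output. A stable mean exists precisely when the input is measured in the $1$-Wasserstein distance and the output in the bottleneck distance. To construct it, we average the diagrams as measures, reparametrise the filtration axis, and round each multiplicity to the nearest integer. Rounding is discontinuous at half-integers, so the task is to choose the reparametrisation, in a Lipschitz way, so that half-integers never occur. We read it off from a family of transportation problems. All other pairs of distances are ruled out by two topological obstructions.

\subsection{Related work}

\textbf{Means of persistence diagrams.} Fr\'echet means of diagrams were introduced by \citet{mileyko} and computed by \citet{turner14}, and medians were studied by \citet{turner20}. \citet{cao} give a geometric condition on the data under which the Fr\'echet mean is unique. The closest work to ours is that of \citet{munch}, who restore continuity by returning a probability distribution over diagrams. Their mean is H\"older continuous with exponent $1/2$ on diagrams with a bounded number of points in a bounded region. Ours is a single diagram, is Lipschitz, and needs neither bound.

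\textbf{Linear summaries.} One can also average in a vector space, using landscapes \citep{bubenik} or persistence measures \citep{dl21}, and then compress the expected measure to a few weighted atoms \citep{dlq}. The result is generally not a diagram. Our main theorem gives a stable map from measures back to diagrams. \citet{reininghaus} showed that non-trivial additive kernels can be stable only for the $1$-Wasserstein distance. Our lower bounds make no assumption of additivity.

\textbf{Barycentres and retractions.} Our notion of a Lipschitz mean follows the barycentre maps of \citet{sturm} and \citet{mendel}. Lipschitz extension theorems for unordered tuples are known with constants that depend on the number of points \citep{dls}; see \citet{kovalev} for recent work. Our first obstruction adapts the classical fact that the circle has no continuous symmetric mean \citep{eckmann}. \citet{akofor} also use a circle to show that Lipschitz constants of retractions between finite subset spaces must grow.

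\textbf{Tools.} The norm we put on rank functions comes from the duality theory of marginal problems \citep{kellerer,vzp}. Lemma~\ref{lem:key} is a continuous form of the complementarity between rows and columns in the assignment problem \citep{shapley}. The running maximum in \eqref{eq:phi} is Riesz's rising sun construction, and our passage from local to global stability follows the interpolation argument of \citet{ceh}. We prove the forms that we need.

\subsection{Our contributions}

\par 1. Our main contribution is a Lipschitz retraction from persistence measures, with the $1$-Wasserstein distance, to persistence diagrams, with the bottleneck distance (Theorem~\ref{thm:main}). Its Lipschitz constant is absolute, and it gives a weighted mean that can be computed exactly in polynomial time (Theorem~\ref{thm:compute}).

\par 2. We prove that this is the only pair of Wasserstein distances for which a uniformly continuous mean exists (Theorem~\ref{thm:class}). For $N$-point diagrams we find the order of the best Lipschitz constant whenever the input distance is $W_1$ or the output distance is $W_\infty$. For the other pairs our bounds do not match. In particular, from $W_2$ to $W_2$ they are of order $\sqrt N$ and $N$.

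\par 3. We obtain a fuzzy c-means iteration whose stability does not depend on the size of the diagrams (Corollary~\ref{cor:fcm}), and a law of large numbers with rate $n^{-1/2}$ (Corollary~\ref{cor:lln}).

\par 4. We show that the discontinuity of the Fr\'echet mean cannot be removed by accepting a constant-factor approximation (Corollary~\ref{cor:price}).

\section{Topological preliminaries}

Let $\Omega=\{(b,d)\in\R^2:b<d\}$, and let $\Delta$ be the diagonal. A persistence diagram is a multiset in $\Omega$, which we identify with its counting measure. We write $\cD$ for the finite diagrams, and $\cD_N$ for those with at most $N$ points. For $1\le p\le\infty$, the distance $W_p(D,D')$ is the least $\ell_p$ norm of the Euclidean displacements in a matching between $D$ and $D'$, where points may be matched to $\Delta$. We call $W_\infty$ the bottleneck distance. The completion $\overline{\cD}$ of $(\cD,W_\infty)$ consists of the diagrams that have only finitely many points at distance at least $\epsilon$ from $\Delta$, for each $\epsilon>0$ \citep{blumberg}.

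Let $\cM$ be the set of Borel measures $\mu$ on $\Omega$ with $\int(d-b)\,d\mu<\infty$. Following \citet{dl21}, we extend $W_1$ to $\cM$ by
\[
W_1(\mu,\nu)=\inf_\pi\int|x-x'|\,d\pi(x,x'),
\]
where $\pi$ ranges over measures on $(\Omega\cup\Delta)^2$ whose marginals restrict to $\mu$ and $\nu$ on $\Omega$. The \emph{rank function} of $\mu$ is
\[
\beta_\mu(s,t)=\mu\{(b,d):b<s,\ t\le d\},\qquad s<t.
\]
It is finite, it determines $\mu$, and it takes integer values when $\mu$ is a diagram.

A \emph{dataset} is a finitely supported probability measure $P=\sum_jw_j\delta_{D_j}$ on $\cD$. We compare datasets by
\[
T_p(P,Q)=\min\E\,W_p(D,D'),
\]
where the minimum is over couplings of $D\sim P$ and $D'\sim Q$. This accounts for changes to both diagrams and weights. Indeed, if $Q=\sum_jw'_j\delta_{D'_j}$ then
\begin{equation}\label{eq:T}
T_p(P,Q)\le\max_jW_p(D_j,D'_j)+\tfrac12\sum_j|w_j-w'_j|\cdot\max_{i,j}W_p(D_i,D_j).
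\end{equation}
The \emph{average measure} of $P$ is $\mu_P=\sum_jw_jD_j\in\cM$. Averaging optimal matchings over a coupling shows that $W_1(\mu_P,\mu_Q)\le T_1(P,Q)$.

A \emph{mean} is any map $\mean$ from datasets to $\cD$ such that $\mean(\delta_D)=D$. A \emph{mean on $\cD_N$} need only be defined for datasets supported in $\cD_N$, and its output may have any finite number of points. We call it \emph{continuous} if it is continuous from $T_1$ to $W_\infty$. Since $T_p\le T_1$ and $W_\infty\le W_q$, this is implied by continuity from any $T_p$ to any $W_q$.

\section{Algorithmic design}

\subsection{Averaging persistence diagrams}

The average measure is stable, but its multiplicities are fractional. For a finitely supported $\mu\in\cM$, we record this by the \emph{defect}
\[
e_\mu(s,t)=\dist(\beta_\mu(s,t),\Z).
\]
Moving one point of a diagram changes its rank function only within one vertical strip and one horizontal strip, which suggests how the defect should be measured. A \emph{cover} of a function $f$ on $\{s<t\}$ is a pair of Borel functions $u,v:\R\to[0,\infty]$ with $|f(s,t)|\le u(s)+v(t)$ for all $s<t$. Put
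\[
\cov{f}=\inf\left\{\int_\R u+\int_\R v:(u,v)\text{ covers }f\right\}.
\]
This is homogeneous, satisfies the triangle inequality, and is monotone in $|f|$. We accumulate the defect along each of the two axes:
\begin{equation}\label{eq:H}
A_\mu(x)=\cov{e_\mu\mathbf 1_{\{s\le x\}}},\qquad
B_\mu(x)=\cov{e_\mu\mathbf 1_{\{t\le x\}}},\qquad
H_\mu=A_\mu+B_\mu.
\end{equation}
The functions $A_\mu$ and $B_\mu$ are bounded and non-decreasing. They are also $\frac12$-Lipschitz, because $e_\mu\le\frac12$. We now define a continuous, non-decreasing reparametrisation of the filtration axis, which pauses wherever the defect accumulates quickly:
\begin{equation}\label{eq:phi}
\varphi_\mu(x)=\max_{y\le x}\,\bigl(y-20H_\mu(y)\bigr).
\end{equation}

For a non-decreasing function $\chi$, let $\chi_*\mu$ be the measure obtained by moving each atom $(b,d)$ to $(\chi(b),\chi(d))$, adding the masses of atoms that coincide, and discarding those on $\Delta$. For a finitely supported measure $\nu$, let $[\nu]$ be the diagram obtained by rounding each mass to the nearest integer. We define
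\begin{equation}\label{eq:rho}
\rho(\mu)=\bigl[(\varphi_\mu)_*\mu\bigr],
\end{equation}
and call $\rho(\mu_P)$ the \emph{rounded mean} of the dataset $P$. We will see that every mass being rounded lies within $2/5$ of an integer, so there are no ties to break. The following is our main result, and its proof is in Appendix~\ref{app:stable}.

\begin{thm}\label{thm:main}
The map $\rho$ extends uniquely to a continuous map $(\cM,W_1)\to(\overline{\cD},W_\infty)$. It fixes every diagram in $\cM$, and for all $\mu,\nu\in\cM$,
\begin{equation}\label{eq:main}
W_\infty(\rho(\mu),\rho(\nu))\le40\sqrt2\,\cov{\beta_\mu-\beta_\nu}\le80\,W_1(\mu,\nu).
\end{equation}
In particular, the rounded mean is a mean, and it is $80$-Lipschitz from $T_1$ to $W_\infty$.
\end{thm}

Taking $\nu$ to be a diagram shows that the rounded mean is close to any diagram that represents the data well. That is, for every $D\in\cD$,
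\[
W_\infty(\rho(\mu_P),D)\le80\sum_jw_jW_1(D_j,D).
\]
The construction has no scale parameter, and it commutes with translating and rescaling the filtration axis. Rounding at most doubles a mass, so the rounded mean of a dataset in $\cD_N$ lies in $\cD_{2N}$, however many diagrams there are.

\subsection{Computing the rounded mean}

Let $g_0<\dots<g_m$ be the birth and death values that occur in $\mu$. Put $I_k=(g_{k-1},g_k]$, let $\ell_k$ be its length, and let $\ell_k(x)$ be the length of $I_k\cap(-\infty,x]$. For $k\le l$ and $(s,t)\in I_k\times I_l$ with $s<t$, the defect takes the value
\[
e_{kl}=\dist\bigl(\mu\{b\le g_{k-1},\ d\ge g_l\},\Z\bigr),
\]
and it vanishes elsewhere. Let $K$ be the polyhedron of vectors $(u,v)\in[0,\infty)^{2m}$ with $u_k+v_l\ge e_{kl}$ for all $k\le l$. The next theorem is also proved in Appendix~\ref{app:stable}.

\begin{thm}\label{thm:compute}
For finitely supported $\mu$ we have
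\begin{equation}\label{eq:lp}
A_\mu(x)=\min_K\sum_k\bigl(\ell_k(x)u_k+\ell_kv_k\bigr),\qquad
B_\mu(x)=\min_K\sum_k\ell_k(x)(u_k+v_k),
\end{equation}
and $\varphi_\mu(g_k)=\max_{i\le k}(g_i-20H_\mu(g_i))$. Hence $\rho(\mu)$ is found by solving $2m$ linear programs in $2m$ variables, which takes polynomial time for rational data.
\end{thm}

\textbf{Example.} The Fr\'echet mean is discontinuous when two diagrams occupy the two diagonals of a square \citep{munch}. Take $D_1=\{(0,100),(1,101)\}$ and $D_2=\{(0,101),(1,100)\}$, with weights $1-w$ and $w$. The defect equals $a=\min(w,1-w)$ on the square and vanishes elsewhere. The reparametrisation sends the square to one with lower left corner $(0,100-20a)$ and side $\max(1-20a,0)$. As $w$ increases from $0$ to $1$, the two points of $D_1$ approach each other, merge into a double point, and later separate along the other diagonal to become $D_2$.

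\section{Applications}

The proofs for this section are in Appendix~\ref{app:apps}.

\subsection{Fuzzy clustering}

Given diagrams $D_1,\dots,D_n$, initial centres $M_1,\dots,M_c$ and a regularisation parameter $\eta>0$, we alternate the updates
\begin{equation}\label{eq:fcm}
r_{jk}=\frac{(W_\infty(D_j,M_k)+\eta)^{-2}}{\sum_l(W_\infty(D_j,M_l)+\eta)^{-2}},
\qquad
M_k\longleftarrow\rho\left(\frac{\sum_jr_{jk}^2D_j}{\sum_jr_{jk}^2}\right).
\end{equation}
This follows the scheme of \citet{davies}, with regularised bottleneck memberships and with the rounded mean in place of the Fr\'echet mean.

\begin{cor}\label{cor:fcm}
Run \eqref{eq:fcm} on finite diagrams $(D_j)$, whose $W_1$-diameter is $R$, and also on finite diagrams $(D'_j)$. Let $\delta=\max_jW_1(D_j,D'_j)$, and let $\epsilon_t$ be the largest bottleneck distance between corresponding centres after $t$ iterations. Then
\[
\delta+\epsilon_t\le(81+640R/\eta)^t\,(\delta+\epsilon_0).
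\]
\end{cor}

So a fixed number of iterations, such as would be used inside a larger learning pipeline, is Lipschitz on data of bounded diameter. We do not claim that the iteration decreases the fuzzy c-means cost.

\subsection{Random diagrams}

If $D$ is a random diagram with finite expected total persistence, then $\E D\in\cM$, and Theorem~\ref{thm:main} gives it a well-defined diagram-valued expectation $\rho(\E D)$. Let $\kappa_D(s)$ be the Betti curve of $D$, which counts its points with $b<s\le d$.

\begin{cor}\label{cor:lln}
Suppose that $V=\int_\R(\E\,\kappa_D(s)^2)^{1/2}\,ds$ is finite, and let $D_1,\dots,D_n$ be independent copies of $D$. Then
\[
\E\,W_\infty\Bigl(\rho\Bigl(\tfrac1n\textstyle\sum_jD_j\Bigr),\rho(\E D)\Bigr)\le\frac{227\,V}{\sqrt n}.
\]
\end{cor}

The diagrams may have infinitely many points, and no separation between the points is assumed.

\section{Limits of stability}

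Theorem~\ref{thm:main} uses the strongest Wasserstein distance on the input and the weakest on the output. We now show that neither choice can be changed. Let $U\subset\Omega$ be the closed unit disc centred at $(0,10)$. Every continuous mean has a dataset in $U$ whose diagrams nearly agree but whose mean is far from all of them. The proofs for this section are in Appendix~\ref{app:limits}.

\begin{thm}\label{thm:obs}
Let $N\ge2$, and let $\mean$ be a continuous mean on $\cD_N$. Each of the following holds for some dataset $P=\sum_jw_j\delta_{D_j}$ and some diagram $D$, where $D$ and each $D_j$ consist of $N$ points in $U$.
\begin{enumerate}[(i)]
\item $W_p(D_j,D)\le\pi N^{1/p-1}$ for all $j$ and $p$, but $W_\infty(\mean(P),D)\ge1$.
\item For any given $1\le q<\infty$: $W_1(D_j,D)\le3N^{-1/q}$ for all $j$, but $W_q(\mean(P),D)\ge1/3$.
\end{enumerate}
\end{thm}

In the first obstruction, a ring of points rotates by one step, which forces a point of the mean away from the ring. In the second, an ambiguity about a single point causes an error comparable to moving all $N$ points. Write $L_{p,q}(N)$ for the infimum of the Lipschitz constants from $T_p$ to $W_q$ of means on $\cD_N$.

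\begin{thm}\label{thm:class}
Let $p,q\in[1,\infty]$. A Lipschitz mean from $T_p$ to $W_q$ exists if and only if $(p,q)=(1,\infty)$. For every other pair, no mean is uniformly continuous, even on diagrams contained in $U$. Moreover, for $N\ge2$,
\[
\tfrac19\max\bigl(N^{1-1/p},N^{1/q}\bigr)\le L_{p,q}(N)\le640\,N^{1-1/p+1/q},
\]
and the rounded mean satisfies the upper bound for all $p$ and $q$ at once. It is therefore optimal, up to an absolute constant, whenever $p=1$ or $q=\infty$.
\end{thm}

The same obstructions limit any attempt to smooth the Fr\'echet mean. Let $F_p(M)=\sum_jw_jW_p(M,D_j)^p$, so that medians minimise $F_1$ and Fr\'echet means minimise $F_2$. We say that a mean has \emph{ratio} $\alpha$ for $F_p$ if $F_p(\mean(P))\le\alpha\inf F_p$ for every dataset $P$.

\begin{cor}\label{cor:price}
For $N\ge2$, every continuous mean on $\cD_N$ has ratio at least $N/18$ for $F_1$, and at least $N/(4\pi^2)$ for $F_2$. The rounded mean has ratio $O(N)$ for $F_1$ and $O(N^2)$ for $F_2$.
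\end{cor}

\section{Conclusion}

Persistence diagrams can be averaged stably without leaving the space of diagrams, and exactly one pair of Wasserstein distances allows this with an absolute constant. Two questions remain. First, our bounds on $L_{p,q}(N)$ do not match when $p>1$ and $q<\infty$, and the best continuous ratio for $F_2$ is only known to lie between orders $N$ and $N^2$. Second, we have not optimised the constant or tested the mean on data. The construction is conservative: it erases a lone point that is missing from $1/40$ of the dataset. Finding the best constant in Theorem~\ref{thm:main} would show how much of this is necessary.

\appendix

\section{Stability of the rounded mean}\label{app:stable}

We first compare $\cov{\cdot}$ with $W_1$. We then show that reparametrising by $\varphi_\mu$ makes the rank function nearly integral, and that for such measures rounding commutes with further reparametrisation. Theorem~\ref{thm:main} follows by interpolation.

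\begin{lemma}\label{lem:norm}
For $\mu,\nu\in\cM$ we have $\cov{\beta_\mu-\beta_\nu}\le\sqrt2\,W_1(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\pi$ be a transport plan of finite cost, on pairs $((b,d),(b',d'))$. No point of $\Delta$ satisfies $b<s<t\le d$, so
\[
\beta_\mu(s,t)-\beta_\nu(s,t)=\int\bigl(\mathbf 1_{b<s}\mathbf 1_{t\le d}-\mathbf 1_{b'<s}\mathbf 1_{t\le d'}\bigr)\,d\pi.
\]
This is covered by $u(s)=\int|\mathbf 1_{b<s}-\mathbf 1_{b'<s}|\,d\pi$ and $v(t)=\int|\mathbf 1_{t\le d}-\mathbf 1_{t\le d'}|\,d\pi$. By Tonelli's theorem, $\int u+\int v=\int(|b-b'|+|d-d'|)\,d\pi$, which is at most $\sqrt2$ times the cost of $\pi$.
\end{proof}

The next lemma is the main step. An optimal cover of $e_\mu$ can jump as $\mu$ varies, whereas the optimal \emph{values} $A_\mu(x)$ and $B_\mu(x)$ are Lipschitz in $\mu$. The lemma says that the rates of growth of these values behave like a cover.

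\begin{lemma}\label{lem:key}
Let $\mu$ be finitely supported. For $x<y$ and $h>0$,
\[
\int_0^he_\mu(x-\tau,y-\tau)\,d\tau\le A_\mu(x)-A_\mu(x-h)+B_\mu(y)-B_\mu(y-h).
\]
\end{lemma}

\begin{proof}
Let $(u_1,v_1)$ cover $e_\mu\mathbf 1_{\{s\le x\}}$, and let $(u_2,v_2)$ cover $e_\mu\mathbf 1_{\{t\le y\}}$. Define
\begin{align*}
u_3&=\max(u_1,u_2)\,\mathbf 1_{(-\infty,x-h]},&
v_3&=\begin{cases}\min(v_1,v_2)&\text{on }(-\infty,y],\\ v_1&\text{on }(y,\infty),\end{cases}\\
v_4&=\max(v_1,v_2)\,\mathbf 1_{(-\infty,y-h]},&
u_4&=\begin{cases}\min(u_1,u_2)&\text{on }(-\infty,x],\\ u_2&\text{on }(x,\infty).\end{cases}
\end{align*}
We claim that $(u_3,v_3)$ covers $e_\mu\mathbf 1_{\{s\le x-h\}}$. Take $s<t$ with $s\le x-h$. If $t\le y$, then both original covers apply at $(s,t)$, and we choose $i\in\{1,2\}$ with $v_3(t)=v_i(t)$. If $t>y$, we choose $i=1$. In either case,
\[
u_3(s)+v_3(t)\ge u_i(s)+v_i(t)\ge e_\mu(s,t).
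\]
The same argument with the coordinates exchanged shows that $(u_4,v_4)$ covers $e_\mu\mathbf 1_{\{t\le y-h\}}$.

Pointwise, we have
\[
u_3+u_4+u_1\mathbf 1_{(x-h,x]}\le u_1+u_2,\qquad
v_3+v_4+v_1\mathbf 1_{(y-h,y]}\le v_1+v_2.
\]
Integrating and adding gives
\[
A_\mu(x-h)+B_\mu(y-h)+\int_0^h\bigl(u_1(x-\tau)+v_1(y-\tau)\bigr)\,d\tau\le\int(u_1+v_1)+\int(u_2+v_2).
\]
The integrand on the left is at least $e_\mu(x-\tau,y-\tau)$. Taking the infimum over the two original covers proves the lemma.
\end{proof}

We call a finitely supported measure $\nu$ \emph{almost integral} if $e_\nu\le1/10$ everywhere.

\begin{lemma}\label{lem:almost}
For every finitely supported $\mu$, the measure $(\varphi_\mu)_*\mu$ is almost integral.
\end{lemma}

\begin{proof}
The function $f(y)=y-20H_\mu(y)$ is continuous and tends to $\pm\infty$ as $y\to\pm\infty$. Let $\sigma(a)=\min\{y:f(y)\ge a\}$. Then $f(\sigma(a))=a$, the function $\sigma$ is strictly increasing, and $\varphi_\mu(x)\ge a$ if and only if $x\ge\sigma(a)$. So for $a<a'$, the rank function of $(\varphi_\mu)_*\mu$ at $(a,a')$ equals $\beta_\mu(s,t)$, where $s=\sigma(a)$ and $t=\sigma(a')$.

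For every $h>0$ we have $f(s-h)<f(s)$, that is, $H_\mu(s)-H_\mu(s-h)<h/20$. The same holds at $t$. Since $A_\mu$ and $B_\mu$ are non-decreasing, their increments are at most those of $H_\mu$. Lemma~\ref{lem:key} therefore gives
\[
\int_0^he_\mu(s-\tau,t-\tau)\,d\tau\le h/10.
\]
As $\mu$ is finitely supported, $\beta_\mu(s-\tau,t-\tau)=\beta_\mu(s,t)$ for all sufficiently small $\tau\ge0$. Taking $h$ small yields $e_\mu(s,t)\le1/10$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\nu$ be almost integral, with all its coordinates in a finite set $G$.
\begin{enumerate}[(i)]
\item Every mass of $\nu$ is within $2/5$ of an integer, and $\beta_{[\nu]}(s,t)$ is the integer nearest to $\beta_\nu(s,t)$.
\item If $\chi:G\to\R$ is non-decreasing, then $\chi_*\nu$ is almost integral and $[\chi_*\nu]=\chi_*[\nu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma(s,t)$ be the integer nearest to $\beta_\nu(s,t)$, and let $\epsilon>0$ be smaller than every gap in $G$. For $b<d$ in $G$,
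\[
\nu\{(b,d)\}=\beta_\nu(b+\epsilon,d)-\beta_\nu(b,d)-\beta_\nu(b+\epsilon,d+\epsilon)+\beta_\nu(b,d+\epsilon).
\]
Replacing $\beta_\nu$ by $\gamma$ changes the right-hand side by at most $4/10$. The result is an integer, so it equals $[\nu]\{(b,d)\}$. Now sum over all $b,d\in G$ with $b<s$ and $d\ge t$. Like $\beta_\nu$, the function $\gamma$ is constant on the cells determined by $G$. It vanishes when its first argument is at most $\min G$ or its second exceeds $\max G$. The sum therefore telescopes to $\gamma(s,t)$, which proves (i).

For (ii), fix $s<t$, and let $\omega$ be any measure on $\Omega$ with coordinates in $G$. If either $\{g:\chi(g)<s\}$ or $\{g:\chi(g)\ge t\}$ is empty, then $\beta_{\chi_*\omega}(s,t)=0$. Otherwise, let $g$ be the largest element of the first set and $g'$ the smallest element of the second. Then $g<g'$, and $\beta_{\chi_*\omega}(s,t)=\beta_\omega(g+\epsilon,g')$. Taking $\omega=\nu$ shows that $\chi_*\nu$ is almost integral. Taking $\omega=[\nu]$ and using (i) shows that $\beta_{\chi_*[\nu]}$ is the nearest integer to $\beta_{\chi_*\nu}$. By (i) again, this is the rank function of $[\chi_*\nu]$, so the two diagrams are equal.
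\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:almost} and~\ref{lem:round}, $\rho$ is well defined on finitely supported measures. If $D$ is a finite diagram, then $e_D=0$, so $\varphi_D$ is the identity and $\rho(D)=D$.

Let $\mu$ and $\nu$ be finitely supported, with all their coordinates in a finite set $G$. For $\tau\in[0,1]$, put $\mu_\tau=(1-\tau)\mu+\tau\nu$ and $\varphi_\tau=\varphi_{\mu_\tau}$. Let $\delta=\cov{\beta_\mu-\beta_\nu}$. Since the distance to $\Z$ is $1$-Lipschitz,
\[
|e_{\mu_\tau}-e_{\mu_\theta}|\le|\tau-\theta|\,|\beta_\mu-\beta_\nu|.
\]
So each of $A$ and $B$ changes by at most $\delta|\tau-\theta|$, and \eqref{eq:phi} gives
\begin{equation}\label{eq:philip}
\|\varphi_\tau-\varphi_\theta\|_\infty\le40\,\delta\,|\tau-\theta|.
\end{equation}

Fix $\theta$. For all $\tau$ sufficiently close to $\theta$, the following two statements hold.
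\begin{enumerate}[(a)]
\item Elements of $G$ that have different images under $\varphi_\theta$ also have different images under $\varphi_\tau$. This follows from \eqref{eq:philip}.
\item $[(\varphi_\theta)_*\mu_\tau]=[(\varphi_\theta)_*\mu_\theta]$. Here the atoms lie in a fixed finite set, and their masses are continuous in $\tau$ and within $2/5$ of integers at $\tau=\theta$.
\end{enumerate}
By (a), the formula $\chi(\varphi_\tau(g))=\varphi_\theta(g)$ defines a non-decreasing function $\chi$ on $\varphi_\tau(G)$. The measure $(\varphi_\tau)_*\mu_\tau$ is almost integral, so Lemma~\ref{lem:round}(ii) and (b) give
\[
\chi_*\rho(\mu_\tau)=[\chi_*(\varphi_\tau)_*\mu_\tau]=[(\varphi_\theta)_*\mu_\tau]=\rho(\mu_\theta).
\]
Thus $(b,d)\mapsto(\chi(b),\chi(d))$ is a matching from $\rho(\mu_\tau)$ to $\rho(\mu_\theta)$, in which the discarded points are matched to $\Delta$. By \eqref{eq:philip},
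\begin{equation}\label{eq:local}
W_\infty(\rho(\mu_\tau),\rho(\mu_\theta))\le40\sqrt2\,\delta\,|\tau-\theta|.
\end{equation}

Now let $\theta$ be the supremum of the set of $\tau\in[0,1]$ for which $W_\infty(\rho(\mu_0),\rho(\mu_\tau))\le40\sqrt2\,\delta\tau$. By \eqref{eq:local}, the set contains $\theta$, and it would contain larger values if $\theta<1$. Hence $\theta=1$. Together with Lemma~\ref{lem:norm}, this proves \eqref{eq:main} for finitely supported measures.

Finitely supported measures are dense in $(\cM,W_1)$: send the mass outside a large compact subset of $\Omega$ to $\Delta$, and move the rest to a fine grid. Since $\overline{\cD}$ is complete, $\rho$ has a unique continuous extension. By Lemma~\ref{lem:norm}, both inequalities in \eqref{eq:main} pass to the limit. Finally, a diagram in $\cM$ is a limit of finite subdiagrams in both $W_1$ and $W_\infty$, so the extension fixes it.
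\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Put $J_k=I_k\cap(-\infty,x]$. A point of $K$ gives a cover of $e_\mu\mathbf 1_{\{s\le x\}}$ if we take $u=u_k$ on $J_k$ and $v=v_k$ on $I_k$, with both zero elsewhere. Taking $v=v_k$ only on $J_k$ gives a cover of $e_\mu\mathbf 1_{\{t\le x\}}$. So $A_\mu(x)$ and $B_\mu(x)$ are at most the minima in \eqref{eq:lp}.

Conversely, given an integrable cover, let $u_k$ and $v_k$ be its averages over these same sets, or $1/2$ when the set is empty. The objective at this vector is at most $\int u+\int v$, so it remains to check the constraints. Those involving an empty set hold because $e_{kl}\le1/2$. The others with $k<l$ follow by averaging over a product of intervals. For $k=l$, integrate $u(s)+v(s+\epsilon)\ge e_{kk}$ over those $s$ with $s,s+\epsilon\in J_k$, and let $\epsilon\to0$. This shows that the averages of $u$ and $v$ over $J_k$ sum to at least $e_{kk}$, as required for $B_\mu$. For $A_\mu$, combine this with the inequality obtained by averaging over $J_k\times(I_k\setminus J_k)$, if that set is non-empty. This proves \eqref{eq:lp}.

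On each interval $[g_{k-1},g_k]$, the formulas \eqref{eq:lp} express $A_\mu$ and $B_\mu$ as minima of affine functions. So $y-20H_\mu(y)$ is convex there, and attains its maximum at an endpoint. Since $H_\mu=0$ on $(-\infty,g_0]$, the formula for $\varphi_\mu(g_k)$ follows. These values determine $\rho(\mu)$.
\end{proof}

\section{Details for the applications}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:fcm}]
Let $a=\delta+\epsilon_t$. Each distance $W_\infty(D_j,M_k)$ differs between the two runs by at most $a$, so the logarithm of $(W_\infty(D_j,M_k)+\eta)^{-2}$ differs by at most $2a/\eta$. Normalising, squaring and normalising again each at most double this bound. Hence the weights $w_j=r_{jk}^2/\sum_ir_{ik}^2$ satisfy $|\log w_j-\log w'_j|\le16a/\eta$. The inequality $|w-w'|\le\frac12(w+w')|\log w-\log w'|$ now gives $\sum_j|w_j-w'_j|\le16a/\eta$. By \eqref{eq:T} and Theorem~\ref{thm:main},
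\[
\delta+\epsilon_{t+1}\le\delta+80(\delta+8Ra/\eta)\le(81+640R/\eta)\,a,
\]
and the result follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lln}]
Put $\mu=\E D$ and $\mu_n=\frac1n\sum_jD_j$. We have $\int(d-b)\,d\mu=\int\E\kappa_D\le V$, so $\mu\in\cM$, and $\mu_n\in\cM$ almost surely. The function $\beta_{\mu_n}-\beta_\mu$ is covered by $(u,0)$, where
\[
u(s)=\sup_{t>s}|\beta_{\mu_n}(s,t)-\beta_\mu(s,t)|.
\]
By left continuity the supremum may be taken over rational $t$, so it is measurable.

Fix $s$ with $\E\kappa_D(s)^2<\infty$. Let $a_j=\kappa_{D_j}(s)$, and let $Y_j$ be the death value of a point chosen uniformly from the $a_j$ points being counted, with $Y_j=s$ if $a_j=0$. Then $\beta_{D_j}(s,t)=\E[a_j\mathbf 1_{Y_j\ge t}\mid D_j]$. Introduce independent uniform signs $\xi_j$. Symmetrisation and Jensen's inequality give
\[
\E\,u(s)\le\frac2n\,\E\sup_{t>s}\Bigl|\sum_j\xi_ja_j\mathbf 1_{Y_j\ge t}\Bigr|.
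\]
Condition on all the $a_j$ and $Y_j$, and order the indices by decreasing $Y_j$. The sums on the right are then partial sums of independent centred variables. By Doob's $L^2$ inequality, their expected maximum modulus is at most $2(\sum_ja_j^2)^{1/2}$. Hence $\E\,u(s)\le4n^{-1/2}(\E\kappa_D(s)^2)^{1/2}$. Integrating over $s$ and applying \eqref{eq:main} gives the bound $160\sqrt2\,V/\sqrt n\le227\,V/\sqrt n$.
\end{proof}

\section{Obstructions to stability}\label{app:limits}

We identify the plane with $\C$, placing the origin at the centre of $U$. The diagonal is then at distance more than $7$ from $0$. Let $\Sym^N(\C)$ be the space of unordered $N$-tuples of complex numbers.

Suppose that $D$ consists of $N$ points in $U$, and that $W_\infty(M,D)<1$. Then $M$ has exactly $N$ points of modulus less than $2$, and its other points are within distance $1$ of $\Delta$. We call these $N$ points the \emph{core} $M^\circ\in\Sym^N(\C)$. Between two diagrams of this form, any matching whose displacements are less than $1$ must pair core with core. So $M\mapsto M^\circ$ is continuous for the bottleneck distance. For the same reason, if $W_q(M,D)<1$, then an optimal matching restricts to a bijection between $M^\circ$ and $D$.

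\begin{proof}[Proof of Theorem~\ref{thm:obs}(i)]
For $\theta\in\R/2\pi\Z$, let $Z_\theta$ be the set of solutions of $z^N=e^{i\theta}$. A rotation through an angle of at most $\pi/N$ takes $Z_\theta$ to $Z_0$, so $W_p(Z_\theta,Z_0)\le\pi N^{1/p-1}$. Take $D=Z_0$, and consider the continuous family of datasets
\[
P(\theta,w)=(1-w)\delta_{Z_0}+w\,\delta_{Z_\theta},\qquad w\in[0,1].
\]
Suppose that $W_\infty(\mean(P(\theta,w)),D)<1$ for all $\theta$ and $w$. Then the core of $\mean(P(\theta,w))$ varies continuously and never contains $0$. The product of its points defines a homotopy of loops in $\C\setminus\{0\}$. At $w=0$ the loop is constant. At $w=1$ it is $\theta\mapsto(-1)^{N+1}e^{i\theta}$, which has winding number $1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}(ii)]
For $X=\{x_1,\dots,x_N\}\in\Sym^N(\C)$, put $\|X\|=(\sum_i|x_i|^q)^{1/q}$. Let $O=\{0,\dots,0\}$ and $S=\{X:\|X\|=1\}$. Sending $X$ to the coefficients of the monic polynomial $\prod_i(z-x_i)$ is a homeomorphism $\Sym^N(\C)\to\C^N$ that takes $O$ to $0$. So $\Sym^N(\C)\setminus\{O\}$ has the homotopy type of a $(2N-1)$-sphere, and it deformation retracts onto $S$ by scaling. Hence the inclusion of $S$ into $\Sym^N(\C)\setminus\{O\}$ is not null-homotopic. We will construct a null-homotopy from any mean that violates (ii).

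For $X\in S$, let $r=\min_i|x_i|$, so that $r\le N^{-1/q}$. If $r>0$, define the weights
\[
w_i=\frac{\max(2r-|x_i|,0)}{\sum_k\max(2r-|x_k|,0)}.
\]
If $r=0$, spread the weight equally over the indices with $x_i=0$. In both cases, $w_i>0$ implies $|x_i|\le2r$. For $\lambda\in[0,2]$, we obtain a diagram $D_i^\lambda\subset U$ from $X$ as follows.
\begin{itemize}
\item If $\lambda\le1$, replace $x_i$ by $(1-\lambda)x_i$ and keep the other points.
\item If $\lambda\ge1$, replace $x_i$ by $\lambda-1$ and multiply the other points by $2-\lambda$.
\end{itemize}
The dataset $P(X,\lambda)=\sum_iw_i\delta_{D_i^\lambda}$ does not depend on how $X$ is labelled. It is clearly continuous in $(X,\lambda)$ where $r>0$. Near a tuple with $r=0$, only the indices of that tuple's zero entries can have positive weight. At that tuple all of these indices give the same diagram $D_i^\lambda$, so $P$ is continuous there as well.

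Choose $i_0$ with $|x_{i_0}|=r$, and let $D=D_{i_0}^\lambda$. This choice need not be continuous. If $w_i>0$, then
\[
W_1(D_i^\lambda,D)\le|x_i|+|x_{i_0}|\le3N^{-1/q}.
\]
For $\lambda\le1$ this follows by matching equal labels, and for $\lambda\ge1$ by exchanging the labels $i$ and $i_0$. The points of $X$ other than $x_{i_0}$ have norm at least $(1-1/N)^{1/q}\ge1/2$. Therefore $\|D\|\ge1/2$ for $\lambda\le1$, and
\[
\|D\|\ge\max\bigl((2-\lambda)/2,\ \lambda-1\bigr)\ge1/3\qquad\text{for }\lambda\ge1.
\]

Suppose that $W_q(\mean(P(X,\lambda)),D)<1/3$ for all $X$ and $\lambda$. Then the core $\mean(P(X,\lambda))^\circ$ is defined and continuous on $S\times[0,2]$. It never equals $O$, because a bijection between $O$ and $D$ has cost $\|D\|\ge1/3$. At $\lambda=0$ the dataset is $\delta_X$, so the core is $X$. At $\lambda=2$ the dataset is concentrated on $\{1,0,\dots,0\}$, so the core is constant. This is a null-homotopy of $S$ in $\Sym^N(\C)\setminus\{O\}$, which is a contradiction.
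\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
A mean that is uniformly continuous from $T_p$ to $W_q$ is continuous on each $\cD_N$, so Theorem~\ref{thm:obs} applies to it. Recall that $\mean(\delta_D)=D$. Parts (i) and (ii) provide, respectively, $P$ and $D$ with
\begin{align*}
T_p(P,\delta_D)&\le\pi N^{1/p-1},& W_q(\mean(P),\mean(\delta_D))&\ge1,\\
T_p(P,\delta_D)&\le3N^{-1/q},& W_q(\mean(P),\mean(\delta_D))&\ge1/3\qquad(q<\infty).
\end{align*}
As $N\to\infty$, the first line rules out uniform continuity when $p>1$, and the second rules it out when $q<\infty$. Applied to a Lipschitz mean on $\cD_N$, they give the lower bound on $L_{p,q}(N)$, where the first line suffices if $q=\infty$. Theorem~\ref{thm:main} provides the Lipschitz mean for $(p,q)=(1,\infty)$.

For the upper bound, a matching between diagrams in $\cD_N$ has at most $2N$ non-zero displacements, so $T_1\le(2N)^{1-1/p}T_p$ by H\"older's inequality. The rounded means lie in $\cD_{2N}$, where $W_q\le(4N)^{1/q}W_\infty$. By Theorem~\ref{thm:main}, the Lipschitz constant is at most $80(2N)^{1-1/p}(4N)^{1/q}\le640N^{1-1/p+1/q}$.
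\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $\mean$ have ratio $\alpha\ge1$ for $F_p$, and suppose that $W_p(D_j,D)\le\epsilon$ for all $j$. Then $F_p(\mean(P))\le\alpha\epsilon^p$, so some $D_j$ is within distance $\alpha^{1/p}\epsilon$ of $\mean(P)$. Hence $W_p(\mean(P),D)\le2\alpha^{1/p}\epsilon$. For $p=1$, Theorem~\ref{thm:obs}(ii) with $q=1$ gives $1/3\le6\alpha/N$. For $p=2$, Theorem~\ref{thm:obs}(i) gives $1\le2\pi\sqrt{\alpha/N}$. These are the claimed lower bounds.

For the upper bounds, let $M$ be any diagram, and let $D\in\cD_N$ be the diagram in the dataset nearest to $M$. Then $W_p(D,M)\le F_p(M)^{1/p}$, so $F_p(D)^{1/p}\le2F_p(M)^{1/p}$ by Minkowski's inequality. By Theorem~\ref{thm:class},
\[
W_p(\rho(\mu_P),D)\le640N\,T_p(P,\delta_D)\le640N\,F_p(D)^{1/p}.
\]
A second use of Minkowski's inequality gives $F_p(\rho(\mu_P))^{1/p}\le2(1+640N)F_p(M)^{1/p}$, as required.
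\end{proof}

\end{document}
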